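# A Simpler Proof of the Markov Boundary Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we simplify the proof of the Markov Boundary Theorem of Margaritis, which characterizes the minimal sets of features that shield a target variable from the rest of a domain. One cycle of three implications turns the condition in the theorem into the definition of a Markov boundary, so both directions follow at once. The same cycle gives a short proof that the $\mathrm{GS}^{(m)}$ feature selection algorithm is correct: its output is an exact Markov boundary in a suitably chosen smaller domain, where the theorem applies directly. Both results are proved from the independence axioms alone, under their original hypotheses.

## 1 Introduction and Motivation

Feature selection asks for a set of features that keeps all the available information about a target variable and contains nothing superfluous. Such a set is called a Markov boundary. Margaritis [1] proved two results about these sets that apply to every probability distribution. The first, the *Markov Boundary Theorem*, characterizes them by a family of independence tests. The second states that an algorithm called $\mathrm{GS}^{(m)}$ finds a set that satisfies this characterization whenever the tested set has at most $m$ features.

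In [1] the first result is divided into four claims, two of which are argued by contradiction. The second has a separate and much longer proof. Here we obtain both from a single observation: once a candidate set shields the target, each test in the theorem just asks whether it still does so after the tested features are deleted. The first result then becomes a restatement of minimality. The second follows by fixing the tested set in advance and discarding every feature that is neither in this set nor ever selected by the algorithm.

We review earlier work in Section 2 and fix notation in Section 3. Sections 4 and 5 state the two results and explain the arguments. Section 6 compares the proofs with the original ones, and Section 7 concludes. The complete proofs are in Appendices A and B.

## 2 Related Work

Markov blankets and boundaries, and the axioms used below, are developed in Pearl [2]. Koller and Sahami [3] connected them to feature selection. The grow-shrink strategy is due to Margaritis and Thrun [4]. The closest work to ours is Margaritis [1], which is the source of both theorems and of $\mathrm{GS}^{(m)}$, and which contains the only earlier proofs of them in this generality that we know. The last two implications of our cycle are those used in case (b) of its Appendix A.

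Our treatment of the shrinking phase also has precedents. Contraction shows that each deletion leaves a blanket, and Weak Union shows that the final blanket is minimal. This is the pattern of the correctness proofs for the IAMB algorithm by Peña et al. [5] and Statnikov et al. [6], who rely on forms of the Composition axiom to obtain a blanket in the first place. Wang and Wang [7] work with blankets within a given set of variables, record that supersets of blankets are blankets, and avoid Composition by shrinking from the full feature set. More recently, Lee et al. [8] treated interactions among several features under a relaxed faithfulness assumption, with the different goal of recovering a graphical blanket.

What we add is the closing of the implications into a cycle, which merges the two directions of the theorem, and the change of domain, which makes the standard shrinking argument apply to $\mathrm{GS}^{(m)}$. Our proofs assume no result from any of these papers.

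## 3 Notation and Preliminaries

Let $\mathcal U$ be a finite set of variables and let $X\in\mathcal U$ be the target. Bold letters denote subsets of $\mathcal U-\{X\}$. For disjoint $\mathbf Y$ and $\mathbf Z$, we write $(X\perp\!\!\!\perp \mathbf Y\mid \mathbf Z)$ when $X$ is independent of $\mathbf Y$ given $\mathbf Z$. As usual, the trivial statement $(X\perp\!\!\!\perp\varnothing\mid\mathbf Z)$ counts as true.

Since we will change the domain later, we name the available features explicitly.

**Definition 1.** *A set $\mathbf S\subseteq\mathbf V$ is a **Markov blanket** of $X$ within $\mathbf V$ if $(X\perp\!\!\!\perp \mathbf V-\mathbf S\mid\mathbf S)$.*

**Definition 2.** *A Markov blanket of $X$ within $\mathbf V$ is a **Markov boundary** within $\mathbf V$ if it has no proper subset that is also such a blanket.*

The usual notions are the case $\mathbf V=\mathcal U-\{X\}$. We use the following axioms, stated for pairwise disjoint $\mathbf Y,\mathbf W,\mathbf Z$.

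$$
\begin{array}{rl}
\textbf{(Decomposition)} & (X\perp\!\!\!\perp \mathbf Y\cup\mathbf W\mid\mathbf Z)\implies (X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z)\\
\textbf{(Contraction)} & (X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z)\wedge(X\perp\!\!\!\perp\mathbf W\mid\mathbf Z\cup\mathbf Y)\implies(X\perp\!\!\!\perp\mathbf Y\cup\mathbf W\mid\mathbf Z)\\
\textbf{(Weak Union)} & (X\perp\!\!\!\perp\mathbf Y\cup\mathbf W\mid\mathbf Z)\implies(X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z\cup\mathbf W)
\end{array}
\tag{1}
$$

Probabilistic independence always satisfies all three [2]. Below, however, $\perp\!\!\!\perp$ may be any relation that satisfies the axioms named in the theorem at hand. In particular, boundaries need not be unique.

## 4 The Markov Boundary Theorem

The following is Theorem 1 of [1], written for the domain $\mathbf V\cup\{X\}$. Taking $\mathbf V=\mathcal U-\{X\}$ gives the original statement.

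**Theorem 1 (Markov Boundary Theorem).** *Assume Decomposition and Contraction, and let $\mathbf S\subseteq\mathbf V\subseteq\mathcal U-\{X\}$. Then $\mathbf S$ is a Markov boundary of $X$ within $\mathbf V$ if and only if*

$$
\forall\,\mathbf T\subseteq\mathbf V,\quad\Big\{\mathbf T\subseteq\mathcal U-\mathbf S\iff(X\perp\!\!\!\perp\mathbf T\mid\mathbf S-\mathbf T)\Big\}.
\tag{2}
$$

The proof is in Appendix A. Its idea is to read both sides of Eq. (2) as statements about the remainder $\mathbf S-\mathbf T$. The left side says that the remainder is all of $\mathbf S$. If $\mathbf S$ is a blanket, the right side says that the remainder is a blanket. Requiring these to agree for every $\mathbf T$ is the same as requiring $\mathbf S$ to be minimal.

## 5 Correctness of the Algorithms in Arbitrary Domains

Bounding the size of $\mathbf T$ in Eq. (2) by an integer $m\ge1$ gives the relaxed boundary of [1].

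**Definition 3.** *A set $\mathbf S\subseteq\mathcal U-\{X\}$ is an **$m$-Markov boundary** of $X$ if the equivalence in Eq. (2) holds for all $\mathbf T\subseteq\mathcal U-\{X\}$ with $|\mathbf T|\le m$.*

Algorithm 1 restates $\mathrm{GS}^{(m)}$. As in [1], an exact oracle answers the independence queries, and the choices in both loops are arbitrary.

**Algorithm 1** $\mathrm{GS}^{(m)}(X)$, after [1].

```
1: S ← ∅
2: /* Growing phase. */
3: while (X ⊥⊥ Y | S) fails for some set Y ⊆ U − S − {X}, 1 ≤ |Y| ≤ m, do
4:     S ← S ∪ Y
5: /* Shrinking phase. */
6: while (X ⊥⊥ {Y} | S − {Y}) holds for some variable Y ∈ S do
7:     S ← S − {Y}
8: return S
```

Both loops terminate, since the first strictly enlarges $\mathbf S$ and the second strictly reduces it. The next result is Theorem 5 of [1].

**Theorem 2 ($m$-Correctness).** *Assume Decomposition, Contraction and Weak Union. Then every run of Algorithm 1 returns an $m$-Markov boundary of $X$.*

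The apparent difficulty is that the set $\mathbf G$ produced by the growing phase need not be a blanket in the whole domain. However, Definition 3 can be checked one set $\mathbf T$ at a time, and the stopping rule of the growing phase says precisely that $\mathbf G$ is a blanket within $\mathbf G\cup\mathbf T$ whenever $|\mathbf T|\le m$. Appendix B shows that the output is an exact Markov boundary within each of these sets and then applies Theorem 1.

## 6 Comparison of the Proofs

The table compares our proofs with those of [1]. An *axiom step* is a place in the written argument where one of Eqs. (1) is applied.

| | Proofs in [1] | Proofs here |
|---|---|---|
| Theorem 1: structure | four claims, two by contradiction | one cycle for both directions |
| Theorem 1: axiom steps | 4 (one implicit) | 3 |
| Theorem 2: auxiliary statements | two observations, two lemmas, one corollary | none beyond Appendix A |
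| Theorem 2: structure | two directions, one split into three cases | reduction to Theorem 1 |
| Theorem 2: further axiom steps | 9 (two for a claim not used later) | 1 |

The sketch of Theorem 1 in [1] is already short, so the gain there is structural: the converse needs no argument of its own, and the equivalence that replaces it also does most of the work for Theorem 2.

None of our three axiom steps for Theorem 1 is redundant. They are the three arrows of Eq. (3) in Appendix A. Each row below defines an abstract relation by listing all of its true nontrivial statements. In each row two of the arrows hold for every blanket $\mathbf S$ and every $\mathbf T$, yet the indicated boundary violates Eq. (2).

| Failing arrow | $\mathbf V$ | True nontrivial statements | Boundary | Violating $\mathbf T$ |
|---|---|---|---|---|
| first | $\{A,B\}$ | $(X\perp\!\!\!\perp\{A,B\}\mid\varnothing)$ | $\varnothing$ | $\{A\}$ |
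| second | $\{A,B,C\}$ | $(X\perp\!\!\!\perp\{A,B\}\mid\varnothing)$, and $(X\perp\!\!\!\perp\mathbf W\mid\{A\})$ for nonempty $\mathbf W\subseteq\{B,C\}$ | $\{A\}$ | $\{A,B\}$ |
| third | $\{A,B\}$ | $(X\perp\!\!\!\perp\{A\}\mid\varnothing)$, $(X\perp\!\!\!\perp\{B\}\mid\{A\})$ | $\{A\}$ | $\{A\}$ |

To check a row, note that its only blankets are the indicated boundary and $\mathbf V$, and that for $\mathbf S=\mathbf V$ all the statements in Eq. (3) coincide.

## 7 Conclusion

We proved the Markov Boundary Theorem with two applications of Decomposition and one of Contraction, treating both directions together. A change of domain and one application of Weak Union then gave the correctness of $\mathrm{GS}^{(m)}$, for every $m$ and every order of additions and deletions.

## Appendix A: Proof of the Markov Boundary Theorem

*Proof.* All blankets are within $\mathbf V$. We may assume that $\mathbf S$ is a blanket, since both conditions in the theorem imply this (in Eq. (2), take $\mathbf T=\mathbf V-\mathbf S$). For $\mathbf T\subseteq\mathbf V$ and $\mathbf R=\mathbf S-\mathbf T$, we have

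$$
(X\perp\!\!\!\perp\mathbf V-\mathbf R\mid\mathbf R)
\Rightarrow(X\perp\!\!\!\perp\mathbf T\mid\mathbf R)
\Rightarrow(X\perp\!\!\!\perp\mathbf S-\mathbf R\mid\mathbf R)
\Rightarrow(X\perp\!\!\!\perp\mathbf V-\mathbf R\mid\mathbf R).
\tag{3}
$$

The first two arrows are Decomposition, as $\mathbf V-\mathbf R\supseteq\mathbf T\supseteq\mathbf S-\mathbf R$. The third is Contraction with $(X\perp\!\!\!\perp\mathbf V-\mathbf S\mid\mathbf S)$.

The equivalence in Eq. (2) therefore reads "$\mathbf R=\mathbf S$ if and only if $\mathbf R$ is a blanket." As $\mathbf T$ varies, $\mathbf R$ ranges over all subsets of $\mathbf S$, so Eq. (2) is exactly Definition 2. $\square$

## Appendix B: Proof of $m$-Correctness of $\mathrm{GS}^{(m)}$

*Proof.* Let $\mathbf G$ be the value of $\mathbf S$ after the growing phase, and let $\mathbf B$ be the output. Fix $\mathbf T\subseteq\mathcal U-\{X\}$ with $|\mathbf T|\le m$, and take all blankets within $\mathbf V=\mathbf G\cup\mathbf T$.

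Since $|\mathbf V-\mathbf G|\le m$ and the growing phase has stopped, $\mathbf G$ is a blanket. Whenever $\mathbf S$ is a blanket, Eq. (3) with $\{Y\}$ as the tested set shows that $Y$ passes the test in line 6 exactly when $\mathbf S-\{Y\}$ is a blanket. Hence $\mathbf S$ stays a blanket throughout the shrinking phase, and at the end no set $\mathbf B-\{Y\}$ with $Y\in\mathbf B$ is a blanket.

If $\mathbf R\subseteq\mathbf R'\subseteq\mathbf V$ and $\mathbf R$ is a blanket, then so is $\mathbf R'$, by Weak Union with $\mathbf W=\mathbf R'-\mathbf R$. Every proper subset of $\mathbf B$ lies in some $\mathbf B-\{Y\}$ with $Y\in\mathbf B$, so none is a blanket. Thus $\mathbf B$ is a Markov boundary within $\mathbf V$. Since $\mathbf T\subseteq\mathbf V$, Theorem 1 gives

$$
\mathbf T\subseteq\mathcal U-\mathbf B\iff(X\perp\!\!\!\perp\mathbf T\mid\mathbf B-\mathbf T),
$$

as Definition 3 requires. $\square$
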